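\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\usepackage[center,sc]{titlesec}
\usepackage[a4paper,margin=1.1in]{geometry}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{corollary}{\textsc{Corollary}}
\newtheorem{definition}{\textsc{Definition}}
\theoremstyle{definition}
\newtheorem{example}{\textsc{Example}}
\newtheorem{remark}{\textsc{Remark}}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\e}{\bm{e}}
\newcommand{\claim}[1]{\medskip\noindent\textsc{Claim #1}:}

\begin{document}

\title{\textsc{Random Voting under Constraints:\\ Random Dictatorship and Decomposability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
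\noindent
We consider voting over alternatives that are described by finitely many binary issues, subject to arbitrary feasibility constraints, when all strict generalized single-peaked preferences are admissible. We characterize the unanimous and strategy-proof random social choice functions. We then give necessary and sufficient conditions on the constraints for all such functions to be random dictatorships, and for all of them, whatever the number of voters, to be lotteries over their deterministic counterparts. Among the domains of this class that admit an anonymous, unanimous and strategy-proof deterministic function, only the single-peaked domain on a line has the latter property.
\end{abstract}

\section{Introduction}

This paper asks when randomization gives a planner strategy-proof mechanisms that are really new. One way to randomize is always available: draw a deterministic, unanimous and strategy-proof rule by lot, and apply it to the votes. A random social choice function (RSCF) of this form is called \emph{decomposable}. If all unanimous and strategy-proof RSCFs on a domain are decomposable, every linear objective is maximized by a deterministic rule. If not, some linear objective is served strictly better by a mechanism that the deterministic theory does not describe.

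Decomposability holds on the two classical voting domains: the complete domain \citep{G1977} and the single-peaked domain \citep{PRSS2014,PU2015}. \citet{CRSSZ2022} introduced \emph{hybrid domains}, which interpolate between these two, and found that decomposability fails at every intermediate point. They also showed by example that hybrid preferences arise in voting under feasibility constraints. Together, these observations suggest that decomposability is governed by the geometry of the constraints. We determine which constraints produce it.

We use the framework of \citet{NP2007}. A finite set of alternatives is described by yes/no issues, and any set of combinations of answers may be the feasible set. A voter may hold any strict preference that favors agreement with her peak on more issues, in the sense of set inclusion. Suitable choices of issues and constraints give the complete domain, single-peaked preferences on a line or a tree, the hybrid domains, and multidimensional single-peaked preferences with or without constraints. Our three theorems hold for every domain of this class.

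Theorem \ref{thm:char} characterizes the unanimous and strategy-proof RSCFs. They depend only on the peaks. Moreover, for every set of issues, the \emph{joint} distribution of the decisions on those issues depends only, and monotonically, on the votes cast on those issues.

Theorem \ref{thm:rd} identifies the constraints under which Gibbard's random dictatorship theorem holds. Deterministic dictatorship is known to be equivalent to \emph{total blockedness}, which forces each coalition to have the same power on all issues. Random dictatorship requires in addition that the constraints force the random decisions on different issues to be perfectly correlated. We give a simple closure operation that detects exactly when they do.

Theorem \ref{thm:dep}, our main result, identifies the constraints under which all unanimous and strategy-proof RSCFs are decomposable for every number of voters. There are exactly four obstructions, and each can be detected in time polynomial in the numbers of alternatives and issues. The failure on hybrid domains is an instance of one of them. The theorem also produces domains with decomposability that lie outside the two classical cases. One consequence is a characterization of classical single-peakedness: if a domain of our class admits an anonymous, unanimous and strategy-proof deterministic rule, then decomposability holds for every number of voters if and only if it is the single-peaked domain on a line.

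Section \ref{sec:lit} discusses earlier work and Section \ref{sec:model} presents the model. Sections \ref{sec:char}, \ref{sec:rd} and \ref{sec:dep} contain the three theorems, and Section \ref{sec:conclusion} concludes. The proofs are in the Appendix.

\subsection{Relationship with the Literature}\label{sec:lit}

The deterministic theory was developed by \citet{M1980}, \citet{BSZ1991}, \citet{BGS1993} and \citet{BMN1997}, and unified by \citet{NP2007,NP2010}. We take critical families, conditional entailment and blockedness from the last two papers. Theorems \ref{thm:char} and \ref{thm:rd} are the random counterparts of their characterizations of strategy-proof rules and of dictatorial domains.

For RSCFs, characterizations are available on a line \citep{EPS2002}, on graphs \citep{PRS2021} and on hybrid domains \citep{CRSSZ2022}. For unconstrained multidimensional domains, \citet{CZ2018,CZ2019} establish the tops-only property. \citet{CZ2027} characterize the unanimous and strategy-proof RSCFs on the unconstrained multidimensional single-peaked domain under an additional invariance axiom. Theorem \ref{thm:char} needs no such axiom and allows any constraints. \citet{CSZ2014} show that a dictatorial domain, including one arising in constrained voting, need not be a random dictatorship domain, and give sufficient conditions for random dictatorship. Theorem \ref{thm:rd} locates the exact boundary within our class.

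Decomposability has been studied one family of domains at a time. Besides the results already mentioned, it holds on certain product domains \citep{CRS2012}, and it can fail on trees \citep{PRS2021} and for dichotomous preferences \citep{GPS2017}. We know of no earlier necessary and sufficient condition that covers arbitrary feasibility constraints. \citet{F2026} answers a different question, namely when strategy-proof RSCFs on isometric domains are mixtures of one-voter and two-alternative rules.

Several of our tools have precedents. Commuting the deviations of two voters, and forming a rule as a signed combination of others, are both used by \citet{F2026}. Rounding with a random threshold is a standard way of decomposing monotone functions. The role of lines in Lemma \ref{lem:graph} parallels that of nested agendas in opinion pooling \citep{DL2017}, and the half-integral games in Appendix \ref{app:dep} are relatives of those of \citet{Gu1959}. Finally, the distinction between strategy-proof and decomposable RSCFs parallels that between no-signalling and local correlations in physics \citep{PR1994}.

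\section{The Basic Model}\label{sec:model}

Let $A$ be a finite set of at least two alternatives, and $N$ a set of $n\geq 2$ voters. Let $\cH$ be a family of nonempty subsets of $A$, called \textbf{properties}. We assume that $H\in\cH$ implies $H^c\in\cH$, and that any two alternatives differ in some property. A pair $\{H,H^c\}$ is an \textbf{issue}, and $(A,\cH)$ is a \textbf{property space}. For $a,b\in A$, let
\[
\sigma(a,b)=\{H\in\cH: a\in H,\ b\notin H\},\qquad [a,b]=\{z\in A:\sigma(a,z)\subseteq\sigma(a,b)\}.
\]
Thus $[a,b]$ consists of the alternatives that have all the properties shared by $a$ and $b$. Distinct alternatives $a$ and $b$ are \textbf{neighbors} if $[a,b]=\{a,b\}$.

\begin{definition}
A linear order $P_i$ on $A$ with peak $a$ is \textbf{generalized single-peaked} if $zP_ib$ whenever $z\in[a,b]$ and $z\neq b$.
\end{definition}

Throughout, $\D$ is the domain of \emph{all} generalized single-peaked orders on $(A,\cH)$.

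\begin{example}\label{ex:domains}
Each of the following lists gives one side of every issue.
\begin{itemize}
\item The singletons give the complete domain.
\item The branches obtained by cutting an edge of a tree give the single-peaked domain on that tree, and in particular on a line.
\item If $A$ is a subset of a grid, the nontrivial sets $\{a\in A:a^k\leq t\}$ give multidimensional single-peaked preferences with feasible peaks, restricted to the feasible set $A$.
\item Let $A=\{a_1,\dots,a_m\}$ and $1\leq\underline{k}<\overline{k}\leq m$. The sets $\{a_1,\dots,a_k\}$ for $k\leq\underline{k}$, $\{a_k\}$ for $\underline{k}<k<\overline{k}$, and $\{a_k,\dots,a_m\}$ for $k\geq\overline{k}$ give the $(\underline{k},\overline{k})$-hybrid domain of \citet{CRSSZ2022}.\hfill$\Box$
\end{itemize}
\end{example}

An \textbf{RSCF} is a map $\varphi:\D^n\to\Delta(A)$. We write $\varphi(P)(U)$ for the probability of $U\subseteq A$ at the profile $P$, and $\e_a$ for the unit mass at $a$.

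\begin{definition}
An RSCF $\varphi$ is \textbf{unanimous} if it selects $\e_a$ whenever all peaks equal $a$. It is \textbf{strategy-proof} if $\varphi(P_i,P_{-i})(U)\geq\varphi(P_i',P_{-i})(U)$ for all $i$, $P_i$, $P_i'$, $P_{-i}$ and all upper contour sets $U$ of $P_i$. A \textbf{rule} is a unanimous and strategy-proof RSCF.
\end{definition}

An RSCF is \textbf{deterministic} if it always selects a unit mass, and \textbf{anonymous} if it is invariant under permutations of the voters. It is \textbf{tops-only} if it depends only on the profile of peaks $x=(x_i)_{i\in N}$, in which case we write $\varphi(x)$. It is a \textbf{random dictatorship} if $\varphi(x)=\sum_i\varepsilon_i\e_{x_i}$ for fixed weights $\varepsilon_i\geq 0$ that sum to one.

\begin{definition}
A rule is \textbf{decomposable} if it is a convex combination of deterministic rules.
\end{definition}

\section{Probabilistic Voting by Issues and a Characterization}\label{sec:char}

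The \textbf{support} of a property $H$ at a profile of peaks $x$ is the coalition $S(H,x)=\{i\in N:x_i\in H\}$. Given $\cJ\subseteq\cH$, call $U\subseteq A$ \textbf{$\cJ$-increasing} if $a\in U$ implies $b\in U$ whenever $b$ has every property in $\cJ$ that $a$ has. These are the events that can be built from the properties in $\cJ$ using ``and'' and ``or''.

\begin{definition}
A tops-only RSCF $\varphi$ is \textbf{jointly monotone} if for every $\cJ\subseteq\cH$, every $\cJ$-increasing $U$ and all $x,x'\in A^n$,
\[
\big[S(H,x)\subseteq S(H,x')\text{ for all }H\in\cJ\big]\Rightarrow\big[\varphi(x)(U)\leq\varphi(x')(U)\big].
\]
\end{definition}

This condition has a local form. Suppose that voter $i$ moves her peak from $a$ to $b$ while the other peaks stay at $x_{-i}$. An \textbf{admissible coupling} for this move is a pair of random alternatives $(\xi,\xi')$, with distributions $\varphi(a,x_{-i})$ and $\varphi(b,x_{-i})$, such that
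\[
\sigma(\xi,\xi')\subseteq\sigma(a,b)\quad\text{with probability one.}
\]
In words, the outcome can lose only those properties from which the voter has withdrawn her support.

\begin{theorem}\label{thm:char}
Let $(A,\cH)$ be a property space and $\varphi:\D^n\to\Delta(A)$ a unanimous RSCF. The following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\varphi$ is strategy-proof;
\item[\rm(ii)] $\varphi$ is tops-only and jointly monotone;
\item[\rm(iii)] $\varphi$ is tops-only, and every move between neighbors has an admissible coupling.
\end{itemize}
When they hold, every move has an admissible coupling.
\end{theorem}

The proof is in Appendix \ref{app:char}. Its main part is the tops-only property. We show first that the probability of a property on which the voters disagree depends only on the peaks. This leaves a voter no way of shifting probability by rearranging her lower ranks.

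\begin{remark}\label{rem:marg}
We use the following consequences throughout. Under any rule, the joint distribution of the outcome's properties in a family $\cJ$ depends only on the supports of those properties. In particular,
\[
\varphi(x)(H)=v_H\big(S(H,x)\big)
\]
for an increasing set function $v_H$ with $v_H(N)=1$ and $v_H(S)+v_{H^c}(N\setminus S)=1$. For a deterministic rule, we call $S$ \textbf{winning} for $H$ if $v_H(S)=1$. Conversely, suppose that a map $f:A^n\to A$ decides one side $H$ of each issue as an increasing function of $S(H,x)$, accepting it at $N$ and rejecting it at $\emptyset$. Then $f$ is a deterministic rule. This is the voting by issues of \citet{NP2007}.\hfill$\Box$
\end{remark}

Joint monotonicity does not say that the decisions at all profiles can be generated by one lottery over winning coalitions. The next example translates the correlation of \citet{PR1994} into a voting rule.

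\begin{example}\label{ex:box}
Let $A=\{00,01,10,11\}$, with the two coordinates as issues, and let $n=2$. Take the random dictatorship with equal weights, and change it at one profile by setting $\varphi(01,10)=\frac12\e_{00}+\frac12\e_{11}$. Each of the four moves between neighbors out of this profile has an admissible coupling, so $\varphi$ is a rule.

Consider a deterministic rule in a supposed decomposition. Let $\alpha_t$ indicate whether voter 1 prevails on the first issue when she alone votes $t$, and define $\beta_t$ likewise for the second issue. The profiles $(11,00)$, $(10,01)$ and $(00,11)$ give $\beta_1=\alpha_1=\beta_0=\alpha_0$. The profile $(01,10)$ gives $\alpha_0\neq\beta_1$. Hence $\varphi$ is not decomposable.\hfill$\Box$
\end{example}

\section{Rigid Classes and Random Dictatorship}\label{sec:rd}

A \textbf{critical family} is a minimal family of properties with empty intersection. Write $H\to G$ if $H$ and $G^c$ are distinct members of a critical family; given the other members, $H$ then entails $G$. Note that $H\to G$ is equivalent to $G^c\to H^c$, and that $H\subseteq G$ implies $H\to G$.

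A \textbf{class} is a strongly connected component of the relation $\to$. A property is \textbf{blocked} if it is in the same class as its complement. Its class is then closed under complements, and is called a \textbf{blocked class}. The space is \textbf{totally blocked} if $\cH$ is a single class.

\begin{definition}
Given a blocked class $\cB$, let $\approx$ be the smallest symmetric relation on $\cB$ that contains the arrows within $\cB$ and is transitive on each of the sets $\cB\cap\sigma(a,b)$. The class $\cB$ is \textbf{rigid} if it satisfies two conditions:
\begin{itemize}
\item \textbf{Triple condition}: some critical family contains three members of $\cB$.
\item \textbf{Synchronization condition}: $H\approx G$ for all $a,b\in A$ and all $H,G\in\cB\cap\sigma(a,b)$.
\end{itemize}
\end{definition}

The relation $H\approx G$ records that $H$ and $G$ must be accepted or rejected together whenever they have the same support. Such correlations can be chained only among properties that are contested at one and the same profile. This is why transitivity is imposed only within each $\sigma(a,b)$.

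\begin{theorem}\label{thm:rd}
Let $(A,\cH)$ be a property space and $n\geq 2$. Every rule on $\D^n$ is a random dictatorship if and only if the space is totally blocked and $\cH$ satisfies the synchronization condition.
\end{theorem}

The proof is in Appendix \ref{app:rd}. For sufficiency, synchronization determines the joint probability of any two properties, and admissible couplings extend this to the whole lottery. For necessity, we let two voters settle each $\approx$-equivalence class of contested properties by a separate coin toss.

\begin{example}
Let $A$ consist of the committees of $k$ out of $m\geq 3$ candidates, where $0<k<m$, with one issue for each candidate. For distinct candidates $c$ and $d$, there are arrows in both directions between ``$c$ is in'' and ``$d$ is out''. These arrows connect $\cH$, and they also connect each set $\sigma(a,b)$. Hence every rule is a random dictatorship.\hfill$\Box$
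\end{example}

\begin{example}\label{ex:square}
Let $A=\{00,01,10,11,p,p',q,q'\}$. The issues are given by $H_1=\{10,11,q,q'\}$, $H_2=\{01,11,q,q'\}$, and the nonempty subsets of $\{p,p'\}$ and of $\{q,q'\}$. This is a square with a triangle attached at each of two opposite corners. The issues of each triangle lie in one blocked class. The inclusions $\{q\}\subseteq H_k\subseteq\{p\}^c$ and $\{p\}\subseteq H_k^c\subseteq\{q\}^c$ then show that the space is totally blocked. So every deterministic rule is dictatorial \citep{NP2010}.

However, $\sigma(10,01)=\{H_1,H_2^c\}$. No other set $\sigma(a,b)$ contains both of these properties, and no arrow joins them. Hence synchronization fails, and some rule is not a random dictatorship.\hfill$\Box$
\end{example}

\section{Decomposability and a Classification}\label{sec:dep}

Two properties $H$ and $G$ \textbf{cross} if $H\cap G$, $H\cap G^c$, $H^c\cap G$ and $H^c\cap G^c$ are all nonempty.

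Let $\cB_1,\dots,\cB_r$ be the blocked classes, where possibly $r=0$. The \textbf{position} of an alternative $a$ in class $s$ is $\pi_s(a)=\{G\in\cB_s:a\in G\}$. For $H\subseteq A$, let
\[
Y_s(H)=\{\pi_s(a):a\in H\},\qquad V(H)=\{s:Y_s(H)\neq Y_s(A)\}.
\]
Thus $V(H)$ lists the classes in which $H$ rules out some position. A set of positions in class $s$ is a \textbf{line} if it can be ordered so that, for each $G\in\cB_s$, the positions containing $G$ form an initial or a final segment, possibly empty. A single position counts as a line.

\begin{definition}
The \textbf{conflict graph} has the unblocked properties as its vertices. Two of them, $H$ and $G$, are adjacent if $H\cap G=\emptyset$ and $V(H)\cap V(G)=\emptyset$.
\end{definition}

\begin{theorem}\label{thm:dep}
Let $(A,\cH)$ be a property space. Every rule on $\D^n$ is decomposable for every $n\geq 2$ if and only if the following four conditions hold:
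\begin{itemize}
\item[\rm(i)] \textbf{No-crossing}: no two unblocked properties cross.
\item[\rm(ii)] \textbf{Rigidity}: every blocked class is rigid.
\item[\rm(iii)] \textbf{No-line}: for every unblocked property $H$ and every $s\in\{1,\dots,r\}$, the set $Y_s(H)$ is not a line.
\item[\rm(iv)] \textbf{Two-sidedness}: the conflict graph is bipartite.
\end{itemize}
If one of them fails, there is a non-decomposable rule for every $n\geq|\cH|^2$.
\end{theorem}

The proof is in Appendix \ref{app:dep}. We describe informally how the conditions are used. By no-crossing, the unblocked issues form a tree, and an alternative is a node of this tree together with a position in each blocked class. By rigidity, each blocked class is decided by a random dictator. The no-line condition ensures that this remains true conditionally on the acceptance of any unblocked property, so that the rule can be split according to the identities of the dictators. What is left is a system of inequalities on the tree. A dictator of a class in $V(H)\cap V(G)$ can veto both $H$ and $G$, so she alone prevents a clash between them. The other clashes are the edges of the conflict graph, and two-sidedness lets a single random threshold resolve all of them. For the converse, we construct a non-decomposable rule from each violation.

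\begin{corollary}\label{cor:line}
Suppose that $\D$ admits an anonymous deterministic rule for some $n\geq 2$. Then every rule is decomposable, for every number of voters, if and only if $\D$ is the single-peaked domain on a line.
\end{corollary}

Example \ref{ex:box} violates no-crossing and Example \ref{ex:square} violates rigidity. A tree with a vertex of degree at least three violates two-sidedness, because three branches at that vertex form a triangle in the conflict graph. Hybrid domains exhibit the remaining obstruction.

\begin{example}
Consider the hybrid domain of Example \ref{ex:domains} with $\overline{k}-\underline{k}>1$. The properties $\{a_1,\dots,a_{\underline{k}}\}$ and $\{a_{\overline{k}},\dots,a_m\}$, together with the singletons between them, partition $A$ into at least three cells. They are therefore blocked. If $\underline{k}>1$, then $a_1$ and $a_2$ differ only on the issue $H=\{a_1\}$. So $\{H,H^c\}$ is the only critical family containing $H^c$, and $H$ is unblocked. Since $H$ leaves a single position, the no-line condition fails. The case $\overline{k}<m$ is symmetric. This accounts for the failure of decomposability found by \citet{CRSSZ2022}.\hfill$\Box$
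\end{example}

\begin{example}
A town chooses one of four sites for a facility, and decides whether to build an extension. The issues are ``the site is $k$'' for each $k$, and ``the extension is built''. The site issues form a rigid class, and the extension issue is unblocked. If the extension is feasible at exactly three sites, all four conditions hold. Every rule is then decomposable, although the domain is not dictatorial and the feasible set is neither a line nor a product. If the extension is feasible at only one or two sites, the no-line condition fails.\hfill$\Box$
\end{example}

\begin{remark}
The conditions of Theorems \ref{thm:rd} and \ref{thm:dep} can be checked in time polynomial in $|A|$ and $|\cH|$, without listing the critical families. See Appendix \ref{app:clar}.\hfill$\Box$
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For the full generalized single-peaked domain on any finite property space, we have characterized the unanimous and strategy-proof RSCFs. We have also determined when they are all random dictatorships and when they are all decomposable. Where an anonymous deterministic rule exists, decomposability for all numbers of voters is peculiar to the line.

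Our arguments use the availability of all generalized single-peaked orders, so they do not settle these questions for arbitrary subdomains. Nor does Theorem \ref{thm:dep} classify the spaces on which decomposability holds for a given small number of voters.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:char}}\label{app:char}

Write $z\preceq_a b$ if $z\in[a,b]$. This is a partial order. We use two elementary facts.

\begin{itemize}
\item[(P)] The preferences in $\D$ with peak $a$ are the linear extensions of $\preceq_a$. So every nonempty lower set of $\preceq_a$, and in particular every intersection of properties of $a$, is an upper contour set of one of them. Any two of them are joined, through preferences with peak $a$, by swaps of consecutively ranked alternatives. If $z$ and $z'$ are swapped, in either direction, they are incomparable under $\preceq_a$, so some property contains $a$ and $z$ but not $z'$.

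\item[(S)] Under a strategy-proof RSCF, two reports of a voter that share an upper contour set give that set the same probability. Hence a swap of $z$ and $z'$ can only move probability between $z$ and $z'$.
\end{itemize}

\begin{lemma}\label{lem:tops}
Every rule is tops-only.
\end{lemma}

\begin{proof}
We use induction on the number of voters, the case of one voter being unanimity. Select two voters, fix the preferences of all the others, and let $\psi(P,Q)$ be the lottery chosen when the two report $P$ and $Q$.

\claim{1} If $P$ and $Q$ have the same peak, then $\psi(P,Q)=\psi(P,P)$.

Merging the two voters yields a rule with one voter fewer, so $\psi(P,P)=\psi(Q,Q)$ by the induction hypothesis. According to $P$, the lottery $\psi(P,P)$ stochastically dominates $\psi(P,Q)$, which in turn dominates $\psi(Q,Q)$. So all three coincide.

\claim{2} If a property $H$ is an upper contour set of $P$, then $\psi(P,Q)(H)$ depends on $Q$ only through its peak.

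Let $Q$ and $Q'$ have peak $b$ and differ by a swap of $z$ and $z'$. By (S), we may assume that $z\in H$ and $z'\notin H$. For $R\in\D$, let $\delta(R)=\psi(R,Q')(z)-\psi(R,Q)(z)$. By (S), $\delta(R)=\delta(R')$ whenever $R$ and $R'$ share an upper contour set that contains $z$ but not $z'$.

By (P), some property $G$ contains $b$ and $z$ but not $z'$. Choose $R^1$ with peak $b$ and upper contour set $G$, $R^2$ with peak $z$ and upper contour set $G$, and $R^3$ with peak $z$ and upper contour set $H$. Claim 1 gives $\delta(R^1)=0$. The shared sets $G$, $\{z\}$ and $H$ give $\delta(R^1)=\delta(R^2)=\delta(R^3)=\delta(P)$. This proves the claim. It also holds with the two voters exchanged.

\claim{3} If $P$ has peak $a\in H$ and $Q$ has peak $b\notin H$, then $\psi(P,Q)(H)$ depends only on $a$ and $b$.

Fix $P^*$ with peak $a$ and upper contour set $H$, and $Q^*$ with peak $b$ and upper contour set $H^c$. Strategy-proofness and Claim 2 give
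\[
\psi(P,Q)(H)\leq\psi(P^*,Q)(H)=\psi(P^*,Q^*)(H)=\psi(P,Q^*)(H)\leq\psi(P,Q)(H),
\]
which proves the claim.

\medskip
Now fix the peaks $x$, and let $C$ be the intersection of the properties shared by all of them, with $C=A$ if there are none. Suppose that voter $i$, keeping her peak, swaps $z\in C$ with some $z'$. By (P), a property $G$ contains $x_i$ and $z'$ but not $z$. Since $z\in C$, some peak $x_j$ lies outside $G$. By Claim 3 for voters $i$ and $j$, the swap leaves the probability of $G$ unchanged, so it moves no probability. Hence each alternative in $C$ has the same probability at all profiles with peaks $x$.

It remains to see that these probabilities sum to one. Take a profile with peaks $x$ at which $C$ is an upper contour set of every voter. By (S), the probability of $C$ does not change as the voters switch one by one to the preference of a fixed voter. By unanimity, it equals one.
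\end{proof}

We now prove the equivalences.

\medskip\noindent
(i) $\Rightarrow$ (iii). The rule is tops-only by Lemma \ref{lem:tops}. Consider a move from $a$ to $b$. By (P) and strategy-proofness, $\varphi(a,x_{-i})$ gives each lower set of $\preceq_a$ at least as much probability as $\varphi(b,x_{-i})$. By the theorem of \citet{S1965}, two distributions on a finite partially ordered set that are related in this way have a coupling $(\xi,\xi')$ with $\xi\preceq_a\xi'$. Thus $\xi$ has every property of $a$ that $\xi'$ has.

A property shared by $a$ and $b$ has the same probability under both lotteries, by (P) and (S). So $\xi$ and $\xi'$ agree on it almost surely. Now let $H\in\sigma(\xi,\xi')$. Since $\xi'$ has $H^c$ and $\xi$ does not, we have $a\in H$. Since $\xi$ and $\xi'$ disagree on $H$, we have $b\notin H$. The coupling is therefore admissible.

\medskip\noindent
(iii) $\Rightarrow$ (ii). If $z\in[a,b]\setminus\{a,b\}$, then $\sigma(a,b)$ is the disjoint union of the nonempty sets $\sigma(a,z)$ and $\sigma(z,b)$. Also, $\sigma(\xi,\xi'')\subseteq\sigma(\xi,\xi')\cup\sigma(\xi',\xi'')$ for any three alternatives. By composing couplings and using induction on $|\sigma(a,b)|$, we obtain an admissible coupling for every move.

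Suppose that $S(H,x)\subseteq S(H,x')$ for all $H\in\cJ$, and move the voters one by one from $x_i$ to $x_i'$. Since $\sigma(x_i,x_i')\cap\cJ=\emptyset$, the coupled outcome never loses a property in $\cJ$. Hence the probability of a $\cJ$-increasing set cannot fall.

\medskip\noindent
(ii) $\Rightarrow$ (i). For a voter with peak $a$, let $\cJ$ consist of the properties of $a$. Her upper contour sets are $\cJ$-increasing, and reporting the peak $a$ maximizes the support of every member of $\cJ$.\hfill$\square$

\section{Proof of Theorem \ref{thm:rd}}\label{app:rd}

Lemma \ref{lem:rigid} describes the behavior of rules on a rigid class. Lemmas \ref{lem:F} and \ref{lem:basic} provide a way of building rules, which Lemma \ref{lem:coin} applies when synchronization fails. None of them assumes total blockedness, since we use them again in Appendix \ref{app:dep}.

We need some terminology for positions in a blocked class. A position is \emph{between} $p$ and $q$ if it contains $p\cap q$. For a nonempty set $Z$ of positions, the graph $\Gamma(Z)$ joins two members of $Z$ when no third member of $Z$ is between them. By induction on $|p\setminus q|$, any $p,q\in Z$ are linked in $\Gamma(Z)$ through positions between them. So $\Gamma(Z)$ is connected, and so is the set of its vertices that contain any given property. Applying this to a property and to its complement, we see that \emph{if $\Gamma(Z)$ is a path, then $Z$ is a line}.

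\begin{lemma}\label{lem:rigid}
Let $\varphi$ be a rule.
\begin{itemize}
\item[\rm(a)] If $H$ and $G$ are in the same class, then $v_H=v_G$.
\end{itemize}
Suppose in addition that $\cB$ is a rigid class, with position map $\pi$.
\begin{itemize}
\item[\rm(b)] In an admissible coupling for a move from $a$ to $b$, almost surely either $\pi(\xi)=\pi(\xi')$, or both positions are between $\pi(a)$ and $\pi(b)$.
\item[\rm(c)] There are weights $\varepsilon_i\geq 0$, summing to one, such that at every profile $x$ the position of the outcome has distribution $\sum_i\varepsilon_i\e_{\pi(x_i)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $H\to G$, and take a critical family containing $H$ and $G^c$. By minimality, some $a$ has all its members except $G^c$, and some $b$ has all except $H$. Place a coalition $S$ at $a$ and the other voters at $b$. Then $H$ and $G$ both have support $S$. The remaining members of the family have support $N$ and hold almost surely. So an outcome in $H$ is almost surely in $G$, and $v_H(S)\leq v_G(S)$. This proves (a). Write $v$ for the function common to all members of $\cB$.

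\claim{1} If $H,G\in\cB$ have the same support at $x$, the outcome almost surely has both or neither.

Call a pair in $\cB$ \emph{tied} if this assertion holds for it at all profiles. By Remark \ref{rem:marg}, it suffices to check one profile for each common support $S$. If $H\to G$, the profile constructed above and the equality $v_H=v_G$ show that the pair is tied. Being tied is symmetric. It is transitive on $\cB\cap\sigma(a,b)$, as one sees by placing $S$ at $a$ and the others at $b$. Hence $H\approx G$ implies that the pair is tied.

If the common support is $\emptyset$ or $N$, the claim is immediate. Otherwise $H,G\in\sigma(x_i,x_j)$ for some $i$ and $j$, and the synchronization condition applies.

\claim{2} If $H,G\in\cB$ have disjoint supports at $x$, then $\varphi(x)(H\cap G)=0$.

We may assume that some voter supports $H$. Move all voters who support neither property to her peak. By joint monotonicity, the probability of $H\cap G$ does not fall. Now $H$ and $G^c$ have the same support, so this probability is zero by Claim 1.

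\claim{3} There are weights $\varepsilon_i$ with $v(S)=\sum_{i\in S}\varepsilon_i$ for all $S$.

Take a critical family with three members $H_1,H_2,H_3\in\cB$, and let $b_k$ have all its members except $H_k$. Partition $N$ into possibly empty sets $S_1,S_2,S_3$, and place $S_k$ at $b_k$. The other members of the family hold almost surely, so the outcome has at least one of the properties $H_k^c$. By Claim 2 it has exactly one. Hence $v(S_1)+v(S_2)=1-v(S_3)=v(S_1\cup S_2)$.

\claim{4} For all $H,G\in\cB$, we have $\varphi(x)(H\cap G)=v\big(S(H,x)\cap S(G,x)\big)$.

Consider the four cells $H\cap G$, $H\cap G^c$, $H^c\cap G$ and $H^c\cap G^c$. If one contains no peak, it has probability zero by Claim 2. The probabilities of $H$ and $G$ then determine those of the other cells, and the formula follows from Claim 3.

If all four cells contain peaks, move the voters in $H^c\cap G^c$ into $H\cap G^c$. Joint monotonicity and the previous case give $\varphi(x)(H\cap G)\leq v(S(H,x)\cap S(G,x))$. The corresponding inequality holds for each cell. Both sides sum to one over the cells, so all four are equalities.

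\medskip
To prove (b), let $H\in\cB$ contain $a$ and $b$, and let $G\in\cB\cap\sigma(a,b)$. By admissibility, $\xi$ and $\xi'$ agree on $H$, and $\xi'\in H^c\cap G$ implies $\xi\in H^c\cap G$. These two events have equal probability by Claim 4, because the mover supports $H^c$ at neither profile. So on the event $\xi\notin H$, the two outcomes almost surely agree on every such $G$, and hence have the same position. Letting $H$ vary gives (b).

For (c), note that the distribution of the outcome's position depends only on the voters' positions. Suppose that voter $i$ moves along an edge $pq$ of $\Gamma(\pi(A))$. By (b), the distribution changes by a multiple of $\e_q-\e_p$. Applying Claim 3 to a property in $q\setminus p$ shows that the multiple is $\varepsilon_i$. The difference between the distribution and $\sum_i\varepsilon_i\e_{\pi(x_i)}$ is therefore constant, and it is zero by unanimity.
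\end{proof}

The next lemma orients the unblocked issues by the usual argument for 2-satisfiability \citep{APT1979}.

\begin{lemma}\label{lem:F}
There is a family $\cF$, consisting of exactly one side of each unblocked issue, such that $H\to G$ and $G\in\cF$ imply $H\in\cF$. Moreover, the blocked members of any critical family belong to a single class.
\end{lemma}

\begin{proof}
Give the classes distinct numbers so that $H\to G$ implies $t(H)\leq t(G)$, where $t(H)$ is the number of the class of $H$. Let $\cF=\{H:t(H)<t(H^c)\}$. If $H\to G$ and $G\in\cF$, then $t(H)\leq t(G)<t(G^c)\leq t(H^c)$, so $H\in\cF$.

If $H$ and $G$ are distinct members of a critical family, then $H\to G^c$ and $G\to H^c$. If both are blocked, they are therefore in the same class.
\end{proof}

We fix such a family $\cF$ from now on. A \emph{strong committee} is a family of coalitions that is closed under supersets and contains exactly one of $S$ and $N\setminus S$ for each $S$. Any two of its members intersect.

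\begin{lemma}\label{lem:basic}
Let $T\subseteq N$ be nonempty. At a profile $x$, select one side of every issue, selecting $H\in\cF$ if and only if $T\subseteq S(H,x)$.
\begin{itemize}
\item[\rm(a)] If no alternative has all the selected properties, then they include a critical family such that every voter in $T$ fails to support one of its blocked members.
\item[\rm(b)] Suppose that each blocked class is decided either by a fixed dictator in $T$ or, if $T=N$ and the class violates the triple condition, by a fixed strong committee. Then the selection defines a deterministic rule, which we call a \textbf{basic rule}.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The selected properties include a critical family. Suppose that it contains $G^c$ with $G\in\cF$. Each other member has an arrow to $G$, so it belongs to $\cF$ and is supported by all of $T$. Then all of $T$ supports $G$, so $G$ is selected, a contradiction. Hence every unblocked member of the family is in $\cF$ and is supported by all of $T$. Every voter fails to support some member, and for a voter in $T$ this member must be blocked.

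(b) The blocked members of the family in (a), if any, lie in one class. If that class has a dictator, she supports all of them. Otherwise there are at most two, their supports belong to a strong committee, and again some voter supports all of them. So the selection always determines an alternative, and Remark \ref{rem:marg} applies.
\end{proof}

\begin{lemma}\label{lem:coin}
If a blocked class $\cB$ violates the synchronization condition, there is a non-decomposable rule for two voters.
\end{lemma}

\begin{proof}
At the profile $(a,b)$, select $H\in\cF$ if and only if both voters support it, and let voter 1 dictate the blocked classes other than $\cB$. Select the members of $\cB$ that both voters support. On $\cB\cap\sigma(a,b)$, the relation $\approx$ is an equivalence relation. Toss an independent fair coin for each equivalence class, and select its members on heads and their complements on tails.

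Suppose that the selection does not determine an alternative. By Lemmas \ref{lem:F} and \ref{lem:basic}(a), a selected critical family has members $H,G\in\cB$ with $b\notin H$ and $a\notin G$. A selected member of $\cB$ has nonempty support, so $H,G^c\in\sigma(a,b)$. Since $H\to G^c$, the same coin decides $H$ and $G^c$. This contradicts the selection of both $H$ and $G$. We have thus defined a unanimous RSCF.

Let voter 1 move from $a$ to $a'$. The equivalence classes at the two profiles induce the same partition of $\cB\cap\sigma(a,b)\cap\sigma(a',b)$. Use a common coin for classes that correspond under this partition. The two outcomes then agree on every issue on which $a$ and $a'$ agree. If $H\in\cB\cap\sigma(a',a)$, then either $b\in H$ and the new outcome has $H$, or $b\notin H$ and the old outcome lacks $H$. So such an $H$ is never lost. The issues outside $\cB$ are decided monotonically. Hence the coupling is admissible. The same argument applies to voter 2, and we have a rule by Theorem \ref{thm:char}.

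Finally, take $H,G\in\cB\cap\sigma(a,b)$ with $H\not\approx G$. At $(a,b)$, the outcome lies in $H\setminus G$ with probability $1/4$. By Lemma \ref{lem:rigid}(a), no deterministic rule chooses such an outcome there.
\end{proof}

A non-decomposable rule remains non-decomposable when we add voters whose reports are ignored. Indeed, in any decomposition of the extended rule we could let the added voters copy one of the original voters, and so decompose the original rule.

We can now prove the theorem. A totally blocked space satisfies the triple condition. Otherwise all critical families would be pairs, all arrows would be inclusions, and no sequence of arrows could lead from $H$ to $H^c$. Sufficiency thus follows from Lemma \ref{lem:rigid}(c) with $\cB=\cH$.

For necessity, take $T=\{1,2\}$. If some property is unblocked, any basic rule for this $T$ is not a dictatorship. If there are two blocked classes, a basic rule that assigns them different dictators is not a dictatorship. Being deterministic, these rules are not random dictatorships either. If the space is totally blocked and synchronization fails, Lemma \ref{lem:coin} gives a rule that is not a random dictatorship.\hfill$\square$

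\section{Proof of Theorem \ref{thm:dep}}\label{app:dep}

We first describe the alternatives under no-crossing (Lemma \ref{lem:tree}). Sufficiency then follows from Lemmas \ref{lem:graph} and \ref{lem:weights} and a rounding argument. Lemmas \ref{lem:signed}--\ref{lem:odd} establish necessity.

Assume no-crossing. Any two members $H$ and $G$ of $\cF$ are nested or disjoint, because $H^c\cap G^c=\emptyset$ would give $H^c\to G$ and hence $H^c\in\cF$. So $\cF\cup\{A\}$ is a tree under inclusion, with root $A$. Call its members \emph{nodes}, and write $H^-$ for the parent of $H\in\cF$. The \emph{node of an alternative} $a$ is the smallest node containing it. Put $y(a)=(\pi_1(a),\dots,\pi_r(a))$ and $Y(H)=\prod_sY_s(H)$. When $r=0$, products over $s$ are singletons.

\begin{lemma}\label{lem:tree}
Assume no-crossing. Sending $a$ to the pair formed by $y(a)$ and its node identifies $A$ with
\[
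\{(y,H):H\in\cF\cup\{A\},\ y\in Y(H)\}.
\]
Two neighbors either have the same node, or have the form $(y,H)$ and $(y,H^-)$. Moreover, $V(H^c)=\emptyset$ for all $H\in\cF$.
\end{lemma}

\begin{proof}
The pair determines every issue, so the map is injective.

Let $a$ have node $H\neq A$. We show that some alternative $a^-$ differs from $a$ only on the issue $H$. If not, there is a critical family consisting of $H^c$ and some properties of $a$ other than $H$. Those properties have arrows to $H$, so they are in $\cF$. They therefore form a chain of strict supersets of $H$. Their intersection meets $H^c$, a contradiction. Note that $a^-$ corresponds to $(y(a),H^-)$.

Now let $y=(y^1,\dots,y^r)\in Y(H)$. Some $a\in H$ has $y(a)=y$. Otherwise $H$ and the properties in $y^1,\dots,y^r$ would include a critical family. Its blocked members would lie in one class $s$, contradicting $y^s\in Y_s(H)$. Replacing $a$ by $a^-$ repeatedly, we reach $(y,H)$. So the map is onto.

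Let $a$ and $b$ be neighbors with different nodes. We may assume that $b$ is not in the node of $a$. Then $a^-\in[a,b]$, so $b=a^-$. Finally, for $H\in\cF$, the set $H^c$ contains $(y,A)$ for every $y\in Y(A)$.
\end{proof}

Given a profile $x$ and a list of voters $d=(d_1,\dots,d_r)\in N^r$, write
\[
y_d(x)=\big(\pi_1(x_{d_1}),\dots,\pi_r(x_{d_r})\big).
\]
We also note that \emph{if $\cB_s$ satisfies the triple condition, then $Y_s(A)$ is not a line}. Indeed, members of a critical family are never nested, whereas among any three initial or final segments two are nested.

\bigskip\noindent(\textbf{Sufficiency}) Assume conditions (i)--(iv), and fix a rule $\varphi$. The following lemma, which allows negative values, explains the role of the no-line condition.

\begin{lemma}\label{lem:graph}
Let $\Gamma$ be a connected graph on a finite set $Z$ that is not a path, where a single vertex counts as a path. Let $\chi:Z^n\to\mathbb{R}^Z$ be such that $\chi(p_1,\dots,p_n)$ vanishes outside $\{p_1,\dots,p_n\}$, and changes by a multiple of $\e_p-\e_q$ when one voter moves along an edge $pq$. Then there are constants $c_i$ with $\chi(p_1,\dots,p_n)=\sum_ic_i\e_{p_i}$.
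\end{lemma}

\begin{proof}
Fix $i$. For an edge $pq$, define the function $c_{pq}=c_{qp}$ of the other voters' vertices by
\[
\chi(p,p_{-i})-\chi(q,p_{-i})=c_{pq}(p_{-i})\,(\e_p-\e_q).
\]
We make two observations.
\begin{itemize}
\item[(1)] $c_{pq}$ does not change when another voter moves along a different edge $p'q'$. Indeed, the mixed second difference of $\chi$ is a multiple of both $\e_p-\e_q$ and $\e_{p'}-\e_{q'}$, so it is zero.
\item[(2)] If no other voter is at $q$, then $c_{pq}$ has the same value for all edges at $q$. Indeed, it equals the coordinate $q$ of $\chi(q,p_{-i})$.
\end{itemize}

We show that $c_{pq}$ is constant for some edge. For an edge on a cycle, this follows from (1). If there is no cycle, some vertex $q$ has three neighbors $p$, $p'$ and $p''$. By (1), it suffices to show that $c_{pq}$ does not change when a voter $j\neq i$ moves from $q$ to $p$. Also by (1), we may assume that none of the remaining voters is at $q$. Displaying only the vertex of $j$, and using (1) and (2) alternately, we obtain
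\[
c_{pq}(q)=c_{pq}(p')=c_{p''q}(p')=c_{p''q}(p)=c_{pq}(p).
\]

Next, suppose that $c_{pq}$ is constant and that $qp'$ is another edge. Move all other voters who are at $q$ to $p$. By (1) and (2), $c_{qp'}$ equals the same constant. By connectedness, all edges share one constant $c_i$.

It follows that $\chi(p_1,\dots,p_n)-\sum_ic_i\e_{p_i}$ is a constant vector. Placing all voters at one vertex, and then at another, shows that this vector is zero.
\end{proof}

\begin{lemma}\label{lem:weights}
There are numbers $w_H(S,d)$, for nodes $H$, coalitions $S$ and $d\in N^r$, such that for all profiles $x$ and all $z\in Y(A)$,
\begin{equation}\label{eq:w}
\varphi(x)\big(\{a\in H:y(a)=z\}\big)=\sum_{d:\,y_d(x)=z}w_H\big(S(H,x),d\big).
\end{equation}
Here $S(A,x)=N$. Moreover, $w_H(S,d)=0$ if $d_s\notin S$ for some $s\in V(H)$.
\end{lemma}

\begin{proof}
Fix $H$ and its support $S$. By Remark \ref{rem:marg}, the left side of \eqref{eq:w} is a function $\Psi$ of $z$ and the vectors $y(x_i)$. By Lemma \ref{lem:tree}, these vectors range freely over $Y(H)$ for $i\in S$ and over $Y(A)$ for $i\notin S$. We may keep the voters in $S$ at node $H$ and the others at the root.

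Fix a class $s$ and put $Z=Y_s(H)$. Fix all coordinates of $z$ and of the $y(x_i)$ other than the $s$th. What remains of $\Psi$ is a map $\chi$ from the voters' positions $(p_1,\dots,p_n)$ in class $s$ to vectors indexed by the outcome's position in class $s$. By Lemma \ref{lem:rigid}(c), $\chi(p_1,\dots,p_n)$ vanishes outside $Z\cap\{p_1,\dots,p_n\}$.

Suppose that one voter changes her position from $p$ to $q$. An admissible coupling preserves all issues outside $\cB_s$. So, by Lemma \ref{lem:rigid}(b),
\begin{itemize}
\item[$(*)$] the change in $\chi$ sums to zero, and is confined to the members of $Z$ between $p$ and $q$.
\end{itemize}
The set $Z$ is not a line, by condition (iii) if $H\in\cF$ and by the triple condition if $H=A$. So $\Gamma(Z)$ is not a path. By $(*)$ and Lemma \ref{lem:graph}, we have $\chi=\sum_ic_i\e_{p_i}$ on $Z^n$. If $s\notin V(H)$, this covers all profiles of positions.

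Let $s\in V(H)$ and $i\notin S$. By $(*)$, $\chi$ does not change when $i$ moves along an edge of $\Gamma(Y_s(A))$ that has an end outside $Z$. Take such an edge $pq$ with $p\notin Z$ and $q\in Z$, and place the other voters in $Z\setminus\{q\}$. The coordinate $q$ of $\chi$ is $c_i$ when $i$ is at $q$, and zero when she is at $p$. Hence $c_i=0$. Any voter outside $Z$ can be moved into $Z$ along such edges. So $\chi=\sum_{i\in S}c_i\e_{p_i}$ at all profiles of positions.

Let $D_s$ be the linear span of the maps $(p_1,\dots,p_n)\mapsto\e_{p_i}$, where $i$ ranges over $S$ if $s\in V(H)$ and over $N$ otherwise. We have shown that, for each $s$, $\Psi$ belongs to $D_s$ as a function of its class $s$ variables, whatever the values of the other variables. Expanding in a basis of $D_1$, then of $D_2$, and so on, gives $\Psi\in D_1\otimes\dots\otimes D_r$. This is the assertion.
\end{proof}

Put $w(d)=w_A(N,d)$. Each coefficient can be read as a probability. Choose distinct $p^s,q^s\in Y_s(H)$ for each $s$. In class $s$, give voter $d_s$ the position $p^s$ and everyone else the position $q^s$. For $z=(p^1,\dots,p^r)$, the sum in \eqref{eq:w} then has the single term $d$. It follows that $w$ is a probability distribution on $N^r$, and that the following hold for $H,G\in\cF$.
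\begin{itemize}
\item[(W1)] $w_H(S,d)$ is increasing in $S$, with $w_H(\emptyset,d)=0$ and $w_H(N,d)=w(d)$. To see this, move voters from the root to node $H$ with their positions fixed, and use joint monotonicity.
\item[(W2)] If $H\subseteq G$, then $w_H(S,d)\leq w_G(S,d)$. To see this, place $S$ at node $H$ and the others at the root.
\item[(W3)] If $H$ and $G$ are adjacent in the conflict graph and $S\cap S'=\emptyset$, then $w_H(S,d)+w_G(S',d)\leq w(d)$. Indeed, one of $Y_s(H)$ and $Y_s(G)$ is all of $Y_s(A)$, so $p^s$ and $q^s$ can be chosen in both. Place $S$ at node $H$, $S'$ at node $G$ and the others at the root, and use $H\cap G=\emptyset$.
\end{itemize}

Color the conflict graph with two colors, left and right. If $H\subseteq G$ are in $\cF$, both are adjacent to $G^c$ by Lemma \ref{lem:tree}, so they have the same color. Draw $d$ according to $w$, and independently draw $\theta$ uniformly from $(0,1)$. Put $\theta_H=\theta$ if $H$ is left, and $\theta_H=1-\theta$ if $H$ is right. At the profile $x$, accept $H\in\cF$ if and only if
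\[
w_H\big(S(H,x),d\big)>\theta_H\,w(d).
\]

By (W1) and (W2), every member of $\cF$ that contains an accepted property is accepted. Two disjoint properties $H$ and $G$ are never both accepted. If they are adjacent, this follows from (W3) and $\theta_H+\theta_G=1$. If not, there is $s\in V(H)\cap V(G)$, and by Lemma \ref{lem:weights} voter $d_s$ would have to support both.

The accepted properties are thus exactly the members of $\cF$ that contain one node $H$, possibly the root. For each $s\in V(H)$, voter $d_s$ supports $H$, so $y_d(x)\in Y(H)$. By Lemma \ref{lem:tree},
\[
f_{d,\theta}(x)=\big(y_d(x),H\big)
\]
is an alternative. By (W1) and Remark \ref{rem:marg}, $f_{d,\theta}$ is a deterministic rule.

Given $d$, a property $H\in\cF$ is accepted with probability $w_H(S(H,x),d)/w(d)$. Hence the mixture of the finitely many rules $f_{d,\theta}$ also satisfies \eqref{eq:w}. These equations determine the probability of each alternative $(z,H)$, by subtracting the equations for the children of $H$ from that for $H$. So the mixture equals $\varphi$, which proves sufficiency.

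\bigskip\noindent(\textbf{Necessity}) We begin with a construction that exploits a crossing pair.

\begin{lemma}\label{lem:signed}
Let $L>2|\cH|$, let $S_1,\dots,S_L$ be distinct coalitions, and let $f^0,\dots,f^L$ be deterministic rules. Suppose that $f^j(x)=f^0(x)$ whenever no property has support $S_j$ at $x$. Suppose also that $H$ and $G$ cross, and that each $S_j$ is winning for both under $f^j$, and for neither under any $f^k$ with $k\neq j$. Then
\[
\varphi=\frac{1}{L-1}\big(f^1+\dots+f^L-f^0\big)
\]
is a non-decomposable rule.
\end{lemma}

\begin{proof}
At any two profiles, at most $2|\cH|$ coalitions occur as supports. So some $f^j$ with $j\geq 1$ agrees with $f^0$ at both profiles, and there $\varphi$ is the average of the other $L-1$ rules. Hence $\varphi$ takes values in $\Delta(A)$, and is unanimous and strategy-proof.

Suppose that $\varphi$ is a lottery over deterministic rules. Let $E_j$ and $E_j'$ be the events that $S_j$ is winning for $H$ and for $G$, respectively. Each has probability $1/(L-1)$. Since $H$ and $G$ cross, for all $j$ and $k$ there is a profile at which their supports are $S_j$ and $S_k$. The probability of $H\cap G$ at that profile shows that $E_j\cap E_k'$ has probability $1/(L-1)$ if $j=k$, and zero otherwise. So $E_j=E_j'$ almost surely, and $E_1,\dots,E_L$ are almost surely disjoint. But their probabilities sum to $L/(L-1)>1$.
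\end{proof}

\begin{lemma}\label{lem:first}
If condition {\rm(i)} or {\rm(ii)} fails, there is a non-decomposable rule with at most $2|\cH|+2$ voters.
\end{lemma}

\begin{proof}
Let $q=|\cH|$ and $L=2q+1$.

If (i) fails, two members of $\cF$ cross, since crossing is preserved under complements. Let $N=\{0,1,\dots,L\}$ and $S_j=N\setminus\{j\}$. Take the basic rules in which voter $0$ dictates all blocked classes, with $T=N$ for $f^0$ and $T=S_j$ for $f^j$. Lemma \ref{lem:signed} applies.

If (ii) fails, we may assume by Lemma \ref{lem:coin} that a blocked class $\cB$ violates the triple condition. Take voters and indices modulo $L$, and let $S_j=\{jq,jq+1,\dots,jq+q-1\}$. These $L$ coalitions are distinct, and two of them are disjoint exactly when their indices are consecutive.

Let $I$ be a set of indices, no two of them consecutive. Start from the majority committee and, for each $j\in I$, make $S_j$ winning and $N\setminus S_j$ losing. Since the coalitions $S_j$ with $j\in I$ intersect pairwise, the result is still closed under supersets, so it is a strong committee. Let $f^I$ be the basic rule with $T=N$ in which this committee decides $\cB$ and a fixed voter dictates the other blocked classes.

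If two members of $\cB$ cross, apply Lemma \ref{lem:signed} with $f^0=f^{\emptyset}$ and $f^j=f^{\{j\}}$ for $j=1,\dots,L$.

Suppose that no two members of $\cB$ cross. For each $\ell$, split the other indices into two sets $I_\ell$ and $J_\ell$, neither containing consecutive indices. Let $\psi^\ell=\frac12(f^{I_\ell}+f^{J_\ell})$. Call $\ell$ \emph{absent} at $x$ if no property has support $S_\ell$. In that case $\psi^\ell(x)$ gives each $H\in\cB$ the probability $v(S(H,x))$, where $v$ equals $\frac12$ on all the $S_j$ and their complements, and agrees with majority voting elsewhere.

These probabilities determine the distribution of the position in $\cB$. Indeed, for non-crossing $H$ and $G$, the product $1_H1_G$ is one of $0$, $1_H$, $1_G$ and $1_H+1_G-1$, so the span of the indicators of the members of $\cB$ is closed under products. The other issues are decided deterministically and independently of $\ell$. Hence $\psi^\ell(x)$ is the same lottery $\varphi(x)$ for all absent $\ell$. Any two profiles have a common absent index, so $\varphi$ is a rule.

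Under $\varphi$, we have $\sum_jv(S_j)=L/2$. Under a deterministic rule, a property $H\in\cB$ and its complement have the same winning coalitions, by Lemma \ref{lem:rigid}(a). Disjoint coalitions then cannot both be winning for $H$, so at most $(L-1)/2$ of the $S_j$ are. Hence $\varphi$ is not decomposable.
\end{proof}

\begin{lemma}\label{lem:line}
If conditions {\rm(i)} and {\rm(ii)} hold and {\rm(iii)} fails, there is a non-decomposable rule with four voters.
\end{lemma}

\begin{proof}
Let $H$ be unblocked, with $Y_s(H)$ a line. Since $Y_s(A)$ is not a line, we have $s\in V(H)$, and so $H\in\cF$ by Lemma \ref{lem:tree}. A nonempty subset of a line is a line, so we may take $H$ minimal in $\cF$.

Let $N=\{0,1,2,3\}$. For $i=1,2$, let $g^i$ be the basic rule with $T=\{0,i\}$ in which $i$ dictates class $s$ and voter $0$ dictates the other blocked classes. Write $S=S(H,x)$. Then $g^i(x)$ has node $H$ if and only if $\{0,i\}\subseteq S$. We define $\varphi(x)$ by giving probability one half to each of $g^1(x)$ and $g^2(x)$, and then \emph{demoting} some halves from $(y,H)$ to $(y,H^-)$.

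\begin{itemize}
\item \emph{Case 1: $Y_s(H)$ is a single position.} If $S=\{0,1,2\}$, demote the second half. Otherwise demote nothing.
\item \emph{Case 2: $Y_s(H)$ has at least two positions.} If $S=N$, demote nothing. If $S=\{0,1,2\}$, demote the half whose position in class $s$ is further right on the line, taking the second half in a tie. Otherwise demote every half that has node $H$.
\end{itemize}

The RSCF $\varphi$ is unanimous. We verify statement (iii) of Theorem \ref{thm:char}.

Suppose first that a voter moves from $(y,H^-)$ to $(y,H)$, the reverse move being covered by the reversed coupling. Only the decision on $H$ can change. So it suffices that the probability of each alternative in $H$ does not fall. In Case 1, the only such alternative that can be chosen is $(y(x_0),H)$. Its probability is $1$ if $S=N$, is $\frac12$ if $S\neq N$ contains $\{0,1\}$ or $\{0,2\}$, and is $0$ otherwise. In Case 2, both halves are in $H$ if $S=N$, one of them is if $S=\{0,1,2\}$, and neither is otherwise. In both cases the requirement holds.

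By Lemma \ref{lem:tree}, any other move between neighbors leaves $S$ unchanged. Except in Case 2 with $S=\{0,1,2\}$, the same halves are demoted before and after the move. Matching each half with itself is then an admissible coupling. In the exceptional case, one half has node $H$ and the left one of the class $s$ positions of voters 1 and 2. The other half has node $H^-$ and the right one. Both follow voter $0$ in the other classes. Match the halves by their nodes. On a line, the left of two positions has a given property when at least one of the two has it, if the property is an initial segment, and when both have it, if it is a final segment. The reverse holds for the right position. So this coupling is admissible as well, and $\varphi$ is a rule.

Suppose that $\varphi$ is decomposable, and let $f$ be a deterministic rule with positive weight. By Lemma \ref{lem:rigid}(c), $f$ has a dictator in class $s$. By the definition of $\varphi$, she is voter 1 or voter 2. She belongs to every coalition that is winning for $H$, since otherwise she could report a position outside $Y_s(H)$ while $H$ is accepted.

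In Case 1, each of $\{0,1\}$ and $\{0,2\}$ is winning for $H$ with probability $\frac12$, and they are never both winning. So $\{0,1,2\}$ is winning with probability one, whereas $v_H(\{0,1,2\})=\frac12$.

In Case 2, $\{0,1,2\}$ is winning for $H$ under some such $f$. Let $S=\{0,1,2\}$, with voter 1 strictly to the left of voter 2. Then $f$ must choose the half that is not demoted, so its dictator is voter 1. Exchanging the two positions shows that its dictator is voter 2, a contradiction.
\end{proof}

\begin{lemma}\label{lem:odd}
If condition {\rm(i)} holds and {\rm(iv)} fails, there is a non-decomposable rule with at most $|\cH|^2$ voters.
\end{lemma}

\begin{proof}
The conflict graph has a closed walk $H_1,\dots,H_L$ of odd length $L$, with $5\leq L\leq\max\{5,|\cH|\}$; a triangle can be lengthened by traversing an edge back and forth. Indices are taken modulo $L$. Introduce one voter for each pair of non-consecutive indices, and further voters $d_1,\dots,d_r$. This gives $L(L-3)/2+r\leq|\cH|^2$ voters.

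Let $S_j$ consist of the pairs that contain $j$, together with the voters $d_s$ for $s\in V(H_j)$. Each $S_j$ is nonempty, and two of them are disjoint exactly when their indices are consecutive. In particular, no three are pairwise disjoint.

For each node $H$, put $u_H(N)=1$. For $H\in\cF$ and $S\neq N$, let $u_H(S)$ be half the largest number of pairwise disjoint coalitions $S_j\subseteq S$ with $H_j\subseteq H$. Then $u_H$ is increasing and $u_H(\emptyset)=0$. Let $\varphi(x)$ give the pair $(y_d(x),H)$ the probability
\[
u_H\big(S(H,x)\big)-\sum_{G:\,G^-=H}u_G\big(S(G,x)\big).
\]

These numbers sum to one. To see that they are nonnegative, note that the children of $H$ have disjoint supports contained in that of $H$. If one child has support $N$, the difference is zero. Otherwise the collections of coalitions counted for the children combine into one pairwise disjoint collection. This collection qualifies for $H$ and has at most two members.

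If the probability is positive, then $S(H,x)$ either equals $N$ or contains some $S_j$ with $H_j\subseteq H$. In both cases it contains $d_s$ for all $s\in V(H)$, so $(y_d(x),H)$ is an alternative. Thus $\varphi$ is a unanimous RSCF, with $\varphi(x)(H)=u_H(S(H,x))$ for $H\in\cF$.

A move from $(y,H^-)$ to $(y,H)$ only transfers probability from $(y_d(x),H^-)$ to $(y_d(x),H)$. A move that keeps the voter's node leaves the distribution of the outcome's node unchanged, and $y_d(x)$ follows the mover in the classes she dictates. Both kinds of move have admissible couplings, so $\varphi$ is a rule.

We claim that $v_{H_j}(S_j)\geq\frac12$ for all $j$. If $H_j\in\cF$, this holds by definition. Otherwise $H_j=G^c$ with $G\in\cF$. The only coalitions $S_k$ contained in $N\setminus S_j$ are $S_{j-1}$ and $S_{j+1}$, and these intersect. So $u_G(N\setminus S_j)\leq\frac12$, which proves the claim. Hence $\sum_jv_{H_j}(S_j)\geq L/2$.

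Under a deterministic rule, it is impossible that $S_j$ is winning for $H_j$ and $S_{j+1}$ is winning for $H_{j+1}$, because the coalitions are disjoint and so are the properties. So the corresponding sum is at most $(L-1)/2$, and $\varphi$ is not decomposable.
\end{proof}

A space with a single issue satisfies all four conditions. So if a condition fails, then $|\cH|\geq 4$, and Lemmas \ref{lem:first}--\ref{lem:odd} give a non-decomposable rule with at most $|\cH|^2$ voters. Adding voters whose reports are ignored completes the proof.\hfill$\square$

\section{Proof of Corollary \ref{cor:line} and a Clarification}\label{app:clar}

\begin{proof}[Proof of Corollary \ref{cor:line}]
On a line, all critical families are pairs, so no property is blocked. No two segments cross, and the conflict graph joins only initial segments to final ones. So Theorem \ref{thm:dep} gives decomposability, in agreement with \citet{PRSS2014} and \citet{PU2015}.

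Conversely, assume the four conditions. By rigidity and Lemma \ref{lem:rigid}(c), every deterministic rule has a dictator in each blocked class. Since an anonymous deterministic rule exists, no property is blocked. Hence no two properties cross and, by two-sidedness, no three are pairwise disjoint.

Let $H_0$ be a minimal property. By no-crossing and minimality, every issue has a side that is disjoint from $H_0$. Any two such sides intersect, since otherwise they and $H_0$ would be pairwise disjoint. Their complements also intersect. As they do not cross, they are nested. These sides thus form a chain that contains one side of every issue. Order the alternatives by the number of members of the chain that contain them. The properties are then exactly the proper nonempty initial and final segments, so $\D$ is the single-peaked domain on this line.
\end{proof}

\noindent\textbf{Clarification}: The conditions of Theorems \ref{thm:rd} and \ref{thm:dep} can be checked in time polynomial in $|A|$ and $|\cH|$.

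\begin{proof}
Let $k\in\{2,3\}$. We claim that distinct properties $H_1,\dots,H_k$ lie in a common critical family if and only if there are alternatives $b_1,\dots,b_k$ with the following two features. First, $b_j$ has all of $H_1,\dots,H_k$ except $H_j$. Second, no alternative has all of $H_1,\dots,H_k$ together with all the properties shared by $b_1,\dots,b_k$.

Given a critical family, let $b_j$ have all its members except $H_j$. Conversely, given such alternatives, the properties named in the second feature include a critical family. It must contain each $H_j$, because $b_j$ has all the other named properties. This proves the claim.

The arrows and the triple condition can therefore be found by examining pairs and triples of alternatives. The classes, the closure $\approx$, the crossing pairs and the conflict graph are then computed directly. Finally, a set $Z$ of positions is a line if and only if $\Gamma(Z)$ is a path.
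\end{proof}

\end{document}
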